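\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\gen}{\textsf{GEN}}
\newcommand{\QR}{\mathrm{QR}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tv}{d_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{question}{Question}
\newtheorem{definition}{Definition}

\title{On Separating Quantum from Classical Generative Modelling without Pseudorandom Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Here we give a short proof of a theorem of Sweke, Seifert, Hangleiter and Eisert: under the decisional Diffie--Hellman assumption, there is an explicit class of classically generated distributions for which a generator can be PAC learned efficiently by a quantum algorithm, but not by a classical one. In our class, a sample is an ElGamal encryption of one fixed secret under a randomly labelled public key. A quantum learner obtains the exact generator from one sample and one discrete logarithm. A single identity, due to Boneh and Boyen, turns any classical learner into an algorithm for the Diffie--Hellman problem. The proof involves no pseudorandomness and no hybrid argument, and it needs only the weaker \emph{computational} Diffie--Hellman assumption. In addition, we show that its one lemma yields a short, self-contained proof for the original distribution class.
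\end{abstract}

\section{Introduction}

In generative modelling, a learner sees samples from an unknown distribution and has to produce a program that samples from nearly the same distribution. Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie \cite{KMRRSS} placed this task in the Probably Approximately Correct (PAC) framework, and Coyle et al.\ \cite{Coyle} asked whether quantum learners have a provable advantage there. Sweke, Seifert, Hangleiter and Eisert (SSHE) \cite{SSHE} showed that they do, under the decisional Diffie--Hellman (DDH) assumption, even when the target distribution, the samples and the learned generator are all classical.

The proof of SSHE has several stages. The DDH assumption gives a pseudorandom generator, which is re-encoded so that it can be iterated. An adaptation of the Goldreich--Goldwasser--Micali (GGM) theorem \cite{GGM} turns it into a pseudorandom function. A second theorem of Ref.~\cite{GGM} characterizes such functions by an inference game, and an extension of an argument of Ref.~\cite{KMRRSS} shows that a classical learner would win that game. The quantum learner climbs the GGM tree using $n$ discrete logarithms.

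In this work we replace this chain by one direct reduction. Apart from public parameters, our samples have the form
\[
 \bigl(x,\; g^r,\; M\,(A^xH)^r\bigr),
\]
where $M$ is a fixed secret group element, and the label $x$ and the exponent $r$ are random. One discrete logarithm reveals $M$. On the other hand, a Diffie--Hellman instance can be planted so that samples are easy to make for all labels but one, while any sample with the remaining label gives away the solution. If there are a few times more labels than the learner has samples, then it will probably not see that label, and yet a good generator has to produce it from time to time.

The ingredients are well known in cryptography. Our samples are the private keys of the Boneh--Boyen identity-based encryption scheme, and both the all-but-one simulation and the step of guessing the label come from their paper \cite{BB}. Dodis, Kiltz, Pietrzak and Wichs \cite{DKPW} observed that such schemes give message authentication codes in groups without pairings. The view of a learned generator as a forger appears in the work of De, Diakonikolas and Servedio \cite{DDS}, and recently in Refs.~\cite{RV,KLZ}. Of these, Risteski and Vuong \cite{RV} come closest to our construction, since they use Waters' signatures, a descendant of the Boneh--Boyen scheme, to obtain Ising models that are hard to learn to sample. Letting the learner's complexity fix the size of the hard instance is a device familiar from Kharitonov's lower bounds \cite{Kharitonov}. Our contribution is to notice that the separation needs no fully secure signature scheme or pseudorandom function. Polynomially many labels suffice, and then the whole security argument is a change of variables.

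Later work on this topic has gone in other directions. Pirnay et al.\ \cite{Pirnay} reuse the class of SSHE for density modelling. The general hardness of improper distribution learning from one-way functions again passes through pseudorandom functions (see the discussion in Ref.~\cite{HHM}). Kurkin, Molteni and Dunjko \cite{KMD} obtain separations for targets that are hard to generate classically, or for learners whose output must lie in the class. Here, as in Ref.~\cite{SSHE}, the targets are classically generated and the learner may output any efficient generator.

The paper is arranged as follows. Section~\ref{s:pac} recalls the learning model and the question answered by SSHE. Section~\ref{s:sep} contains the complete proof of the separation, and the only outside result it uses is the quantum algorithm for discrete logarithms. Since SSHE state their theorem for one particular class, Section~\ref{s:original} gives a short proof for that class too, without appeal to the theorems of Refs.~\cite{GGM,KMRRSS}. Section~\ref{s:end} closes with some remarks.

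\section{Quantum and Classical PAC Learning of Generators}\label{s:pac}

We write $\tv(D,D')=\max_S|D(S)-D'(S)|$ for the total variation (TV) distance. A \emph{distribution class} is a sequence $(\mathcal C_n)$, where $\mathcal C_n$ is a set of distributions over bit strings of length $\mathrm{poly}(n)$. The following notions are those of Refs.~\cite{KMRRSS,SSHE}, with generators written out as circuits.

\begin{definition}[Classical Generators]
A generator for $D$ is a Boolean circuit whose output, on uniformly random input bits, has distribution $D$. A class is efficiently classically generated if all members of $\mathcal C_n$ have generators of size at most a fixed polynomial in $n$.
\end{definition}

\begin{definition}[PAC Generator Learners]
A classical or quantum algorithm is an $(\epsilon,\delta)$-learner for $\mathcal C_n$ if, for every $D\in\mathcal C_n$, given independent classical samples from $D$, it outputs with probability at least $1-\delta$ a generator for some $D'$ with $\tv(D,D')\le\epsilon$. A class is efficiently classically (quantum) PAC $\gen$-learnable if, for all $\epsilon,\delta\in(0,1)$, it has a classical (quantum) $(\epsilon,\delta)$-learner running in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$.
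\end{definition}

\noindent We will rule out classical learnability in the following strong sense.

\begin{definition}[Classical Hardness]
A class is classically hard if, for all fixed $\epsilon,\delta\in(0,1)$, every classical probabilistic polynomial time algorithm fails to be an $(\epsilon,\delta)$-learner for $\mathcal C_n$ for all sufficiently large $n$.
\end{definition}

\noindent The main theorem of SSHE gives a positive answer to the next question, under the DDH assumption.

\begin{question}[\cite{SSHE}]\label{q:main}
Can an efficiently classically generated class be efficiently quantum PAC $\gen$-learnable without being efficiently classically PAC $\gen$-learnable?
\end{question}

\section{A Direct Quantum/Classical Separation}\label{s:sep}

We recall the assumptions in Section~\ref{ss:crypto}, prove an elementary lemma about learners in Section~\ref{ss:label}, and obtain the separation in Section~\ref{ss:main}.

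\subsection{Cryptographic Assumptions}\label{ss:crypto}

Throughout, $n\ge4$ and $p=2q+1$ is an $n$-bit safe prime, so $q\ge 2^{n-2}$ is an odd prime. The quadratic residues modulo $p$ form a cyclic group $\QR_p$ of order $q$, and $g$ denotes a generator of this group. Arithmetic in exponents takes place in the field $\Z_q$. As in Ref.~\cite{SSHE}, we fix an efficient algorithm $\mathcal{IG}$ which on input $1^n$ samples such a pair $(p,g)$. A function of $n$ is \emph{negligible} if it is eventually smaller than every inverse polynomial.

\begin{definition}[Diffie--Hellman Assumptions \cite{Boneh}]
Draw $(p,g)\leftarrow\mathcal{IG}(1^n)$ and independent uniform $a,b,c\in\Z_q$.
\begin{enumerate}[label=(\alph*)]
\item The computational (CDH) assumption says that every classical probabilistic polynomial time algorithm, given $(p,g,g^a,g^b)$, outputs $g^{ab}$ with negligible probability.
\item The decisional (DDH) assumption says that, for every such algorithm, the probabilities of accepting $(p,g,g^a,g^b,g^{ab})$ and $(p,g,g^a,g^b,g^c)$ differ negligibly.
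\end{enumerate}
\end{definition}

\noindent DDH implies CDH: run a CDH algorithm and accept if its output equals the last entry of the tuple, which for $g^c$ happens with probability at most $1/q$. On the quantum side we use the same subroutine as SSHE.

\begin{fact}[Discrete Logarithms \cite{Shor,MZ}]\label{f:dlog}
There is a polynomial time quantum algorithm which, given $p$, a generator $h$ of $\QR_p$ and $y\in\QR_p$, outputs with certainty the $r\in\Z_q$ with $h^r=y$.
\end{fact}

\noindent The exact algorithm of Ref.~\cite{MZ} uses gates with efficiently computable parameters. Over a fixed finite gate set, one can instead repeat Shor's algorithm and check its answer, making the failure probability exponentially small.

\subsection{Generating a Withheld Label}\label{ss:label}

Suppose that every point in the support of a distribution $D$ carries one of $L$ \emph{labels}, and that the label of a sample from $D$ is uniformly distributed. For a learner $\mathcal A$ using at most $N$ samples, we consider the following experiment.

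\begin{definition}[Withheld Label Experiment]
Choose a uniform label $t$ and, independently, $N$ samples from $D$. Abort if one of the samples has label $t$. Otherwise run $\mathcal A$ on the samples, and run the resulting generator once to obtain a string $z$. The experiment succeeds if $z$ lies in the support of $D$ and has label $t$.
\end{definition}

\begin{lemma}[Learners Generate Withheld Labels]\label{l:label}
Suppose that, with probability at least $1-\delta$, the learner $\mathcal A$ outputs a generator within TV-distance $\epsilon$ of $D$. If $L\ge 2N/(1-\epsilon)$, then the experiment succeeds with probability at least $\gamma/L$, where $\gamma:=(1-\epsilon)(1-\delta)/2$.
\end{lemma}

\begin{proof}
The success probability is unchanged if we choose $t$, and check for an abort, only at the very end. Let $S$ be the set of points in the support of $D$ whose label does not occur among the samples. Then $D(S)\ge 1-N/L\ge(1+\epsilon)/2$, so a generator within distance $\epsilon$ of $D$ lands in $S$ with probability at least $(1-\epsilon)/2$. Hence $\Pr[z\in S]\ge\gamma$. Given $z\in S$, with probability $1/L$ the label $t$ is that of $z$, and then there is no abort and the experiment succeeds.
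\end{proof}

Whenever we apply the lemma, $\epsilon$ and $\delta$ are constants, $N=N(n)\ge1$ is a polynomial bounding the running time and the number of samples of a classical learner, and
\begin{equation}\label{e:L}
 L=2^\ell \text{ is the least power of two with } L\ge \lceil 2/(1-\epsilon)\rceil\, N .
\end{equation}
Thus $L=O(N)$, and we take $n$ large enough that $L\le2^{n-2}\le q$. On any input we stop the learner at its time bound, and abort if it has not output a circuit.

\subsection{Quantum Learnability and Classical Hardness for an ElGamal Based Class}\label{ss:main}

\begin{definition}[The Class $\mathcal E_n$]
Let $\theta=(p,g,L,A,H)$, where $p$ and $g$ are as in Section~\ref{ss:crypto}, $L\le q$ is any power of two, and $A,H\in\QR_p$. For $M\in\QR_p$, let $D_{\theta,M}$ be the distribution of
\begin{equation}\label{e:gen}
 \gen_{\theta,M}(x,r)=\bigl(\theta,\;x,\;g^r,\;M\,(A^xH)^r\bigr)
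\end{equation}
for independent uniform $x\in\{0,\dots,L-1\}$ and $r\in\{0,\dots,4^n-1\}$. We call $x$ the label. The class $\mathcal E_n$ consists of all $D_{\theta,M}$ for which $p$ has $n$ bits.
\end{definition}

\noindent The last two entries are an ElGamal encryption \cite{ElGamal} of $M$ under the public key $A^xH$. A sample fits into $8n$ bits and is computed exactly from at most $3n$ random bits by three modular exponentiations, so the class is efficiently classically generated. We make two claims about it.

\begin{claim}\label{c:quantum}
There is a polynomial time quantum algorithm which, given one sample from any $D_{\theta,M}\in\mathcal E_n$, outputs $\gen_{\theta,M}$ with certainty.
\end{claim}

\begin{claim}\label{c:classical}
Fix $\epsilon,\delta\in(0,1)$ and a classical polynomial time algorithm $\mathcal A$, and let $N$, $L$, $\gamma$ be as in Section~\ref{ss:label}. There is a classical polynomial time algorithm $\mathcal B$ with the following property. For every sufficiently large $n$ at which $\mathcal A$ is an $(\epsilon,\delta)$-learner for $\mathcal E_n$, and every input $(p,g,g^a,g^b)$ with $p$ of $n$ bits, $\mathcal B$ outputs $g^{ab}$ with probability at least $\gamma/L-N2^{-n}$.
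\end{claim}

\noindent As $N$ and $L$ are polynomially bounded, a learner that worked for infinitely many $n$ would contradict the CDH assumption. The two claims therefore give the following answer to Question~\ref{q:main}.

\begin{theorem}[Quantum $\gen$-Learning Advantage]\label{t:main}
Under the CDH assumption, and in particular under the DDH assumption, the efficiently classically generated class $(\mathcal E_n)$ is classically hard. It is efficiently quantum PAC $\gen$-learnable, by a learner that uses one classical sample and always returns an exact classical generator.
\end{theorem}

\begin{proof}[Proof (Claim \ref{c:quantum})]
Given $(\theta,x,R,Y)$, use Fact~\ref{f:dlog} to find $r$ with $g^r=R$. Then $M=Y(A^xH)^{-r}$, and the pair $(\theta,M)$ specifies the generator \eqref{e:gen}.
\end{proof}

\begin{proof}[Proof (Claim \ref{c:classical})]
Write the input as $(p,g,A,B)$, with $A=g^a$ and $B=g^b$. Algorithm $\mathcal B$ chooses a uniform label $t$ and an independent uniform $e\in\Z_q$, and sets
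\[
 H=A^{-t}g^e,\qquad \theta=(p,g,L,A,H).
\]
It will carry out the withheld label experiment for $D_{\theta,M}$, where $M=g^{ab}=A^b$ is the element it is looking for. Everything rests on the identity
\begin{equation}\label{e:key}
 M\,(A^xH)^r=A^{\,b+(x-t)r}\,R^{\,e},\qquad\text{where } R=g^r .
\end{equation}
\begin{enumerate}
\item \emph{Samples with label $x\ne t$ can be made without knowing $M$.} Since $0<|x-t|<q$, the map $r\mapsto s=b+(x-t)r$ is a bijection of $\Z_q$. So $\mathcal B$ can choose $s\in\Z_q$ uniformly and compute
\[
 R=(g^s/B)^{1/(x-t)},\qquad Y=A^sR^e .
\]
By Eq.~\eqref{e:key}, $(\theta,x,R,Y)=\gen_{\theta,M}(x,r)$ with $r$ uniform in $\Z_q$.
\item \emph{A sample with label $t$ reveals $M$.} By Eq.~\eqref{e:key}, every point $(\theta,t,R,Y)$ in the support of $D_{\theta,M}$ satisfies $YR^{-e}=A^b=M$.
\end{enumerate}
Accordingly, $\mathcal B$ draws $N$ independent uniform labels and aborts if one of them is $t$. Otherwise it completes them to samples as in item 1, runs $\mathcal A$ on these, and runs the resulting generator once. If the output has the form $(\theta,t,R,Y)$ with $R,Y\in\QR_p$, it returns $YR^{-e}$.

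For each value of $t$ the element $H$ is uniform in $\QR_p$, so $H$ and $t$ are independent. Conditioned on $H$, the target $D_{\theta,M}\in\mathcal E_n$ is thus fixed and $t$ is still uniform. Hence $\mathcal B$ performs the withheld label experiment, except that in each sample $r$ is uniform in $\Z_q$ rather than the residue of a uniform $2n$-bit integer. The latter takes each value with probability within $4^{-n}$ of $1/q$, so the change costs at most $q4^{-n}\le2^{-n}$ in TV-distance per sample. By Lemma~\ref{l:label} and item 2, $\mathcal B$ returns $g^{ab}$ with probability at least $\gamma/L-N2^{-n}$.
\end{proof}

\section{On the Original GGM Based Distribution Class}\label{s:original}

The separation is now proved. In this section, which does not use Section~\ref{ss:main}, we show that Lemma~\ref{l:label} also gives Theorem 2 of Ref.~\cite{SSHE} for the very class named in its statement.

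We first recall that class. Represent $\Z_q$ by $\{1,\dots,q\}$ and put $f(y)=\min\{y,p-y\}$ for $y\in\QR_p$. As $q$ is odd, for each $u\in\{1,\dots,q\}$ exactly one of $u$ and $p-u$ has $q$-th power $1$, that is, lies in $\QR_p$. So $f:\QR_p\to\Z_q$ is a bijection, efficiently computable in both directions. For $P=(p,g,A)$ with $A\in\QR_p$, define maps from $\Z_q$ to itself by
\[
 G_0(b)=f(g^b),\qquad G_1(b)=f(A^b),\qquad G_{w_1\cdots w_k}=G_{w_k}\circ\dots\circ G_{w_1},
\]
where the empty bit string gives the identity. Then $G_0$ is a permutation, and so is $G_1$ when $A\neq1$. The class $\mathcal G_n$ of SSHE consists of the distributions $D_{P,b}$ of $(x,G_x(b),P)$ for uniform $x\in\{0,1\}^n$, over all $P$ with $p$ of $n$ bits and all keys $b\in\Z_q$. It is efficiently classically generated by construction.

\begin{theorem}[{\cite[Theorem 2]{SSHE}}]\label{t:original}
The class $(\mathcal G_n)$ is efficiently quantum PAC $\gen$-learnable and, under the DDH assumption, classically hard.
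\end{theorem}

\noindent The quantum learner below is that of SSHE, supplemented by the degenerate case $A=1$. For hardness we withhold one subtree at logarithmic depth, using the standard puncturing of the GGM tree \cite{BW,KPTZ,BGI}, so that only one short path has to be examined.

\begin{proof}
\emph{Quantum learnability.} If $A\ne1$, Fact~\ref{f:dlog} inverts $G_0$ and $G_1$, hence $G_x$, and one sample gives $P$ and $b$. If $A=1$, then $G_1$ is constant and the key matters only for $x=0^n$, so any key gives a generator within distance $2^{-n}$. Should $\epsilon$ be smaller than $2^{-n}$, draw $\lceil\epsilon^{-1}\ln(1/\delta)\rceil$ samples. With probability at least $1-\delta$ one of them has $x=0^n$, and inverting $G_0$ repeatedly gives $b$.

\emph{Classical hardness.} Suppose that a classical polynomial time algorithm is an $(\epsilon,\delta)$-learner for $\mathcal G_n$ for infinitely many $n$. Consider a large such $n$, take $L=2^\ell$ from Eq.~\eqref{e:L}, and let the label of a sample be the first $\ell$ bits of $x$. Write $x_{>i}=x_{i+1}\cdots x_n$. Given a label $t$ and a key $b_0$, put
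\begin{equation}\label{e:path}
 b_i=G_{t_i}(b_{i-1}),\qquad s_i=G_{1-t_i}(b_{i-1})\qquad(1\le i\le\ell).
\end{equation}
If $x$ first differs from $t$ at position $i\le\ell$, then $G_x(b_0)=G_{x_{>i}}(s_i)$. If $x$ begins with $t$, then $G_x(b_0)=G_{x_{>\ell}}(b_\ell)$. The withheld label experiment can therefore be run by an efficient test $T(P,t,s_1,\dots,s_\ell,b_\ell)$. It makes the samples by the first formula, and uses $b_\ell$ only at the end, accepting if $z=(x,G_{x_{>\ell}}(b_\ell),P)$ for some $x$ beginning with $t$.

Draw $(p,g)\leftarrow\mathcal{IG}(1^n)$, and draw $A$ and $t$ uniformly. For $0\le j\le\ell$, let $\pi_j$ be the probability that $T$ accepts when $s_1,\dots,s_j,b_j$ are independent and uniform in $\Z_q$, and Eq.~\eqref{e:path} is used for $i>j$. Lemma~\ref{l:label} gives $\pi_0\ge\gamma/L$. For $j=\ell$, the value $b_\ell$ is independent of $(P,t,z)$, and $G_{x_{>\ell}}$ is a permutation whenever $A\ne1$. Hence $\pi_\ell\le1/q+\Pr[A=1]=2/q$.

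Now, given a DDH challenge $(p,g,A,Z_0,Z_1)$, choose $j\in\{1,\dots,\ell\}$, $t$ and $s_1,\dots,s_{j-1}$ uniformly. Set $b_j=f(Z_{t_j})$ and $s_j=f(Z_{1-t_j})$, continue by Eq.~\eqref{e:path}, and run $T$. If $(Z_0,Z_1)=(g^b,A^b)$, then $b$ plays the role of $b_{j-1}$ and $T$ accepts with probability $\pi_{j-1}$. If $Z_0$ and $Z_1$ are independent and uniform, it accepts with probability $\pi_j$. Averaged over $j$, the difference is
\[
 \frac{\pi_0-\pi_\ell}{\ell}\ \ge\ \frac1\ell\Bigl(\frac{\gamma}{L}-2^{3-n}\Bigr).
\]
This is at least an inverse polynomial for infinitely many $n$, contradicting the DDH assumption.
\end{proof}

\section{Discussion and Conclusion}\label{s:end}

We have derived the separation of SSHE from a counting lemma, the identity \eqref{e:key} and one discrete logarithm, in the same learning model and the same groups, and under a weaker assumption. We end with three remarks.

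\begin{enumerate}
\item Theorem~\ref{t:main} also gives a separation for the Kullback--Leibler divergence. The quantum learner is exact, and by Pinsker's inequality a classical learner achieving a small constant divergence would achieve TV-distance at most $1/2$.

\item The class $\mathcal E_n$, and the size bound on its generators, do not depend on the learner. The members on which a given classical learner is shown to fail do depend on it, through $L$. This is what PAC hardness asks for, since a learner has to succeed on every member of the class.

\item The assumption is essentially necessary for this class. An algorithm that solves the CDH problem on all inputs computes $(A^xH)^r$ from $A^xH$ and $g^r$, and so recovers $M$ classically from one sample. It would be interesting to know whether some other class admits an equally direct proof from the hardness of discrete logarithms alone.
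\end{enumerate}

\end{document}
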